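\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float,tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\WPS}{\operatorname{WPS}}
\newcommand{\EWPS}{\operatorname{EWPS}}
\title{\bfseries Toll Sharing from Origin--Destination Data:\\ An Axiomatic Characterization of Wardrop and Logit Settlements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\citet{shan2026} share tolls on a general highway network when route flows are given. We study settlement when only origin--destination volumes are known. The model has one vehicle class, additive segment tolls and simple routes. The main axiom is regional consistency: the settlement must admit a route profile under which every subnetwork, settling its own traffic by the same rule, reproduces its payments. We add single-segment efficiency, anonymity, continuity and a strict congestion sensitivity condition on two-route networks. On the domain of all finite directed networks, these axioms characterize Weighted Proportional Sharing evaluated at a Wardrop equilibrium. Neither link costs nor optimizing behaviour is assumed. The costs are derived from the rule and are unique up to a common factor. On the domain of networks without directed cycles, the same axioms characterize the settlements at Wardrop equilibria and at logit stochastic user equilibria, with costs of either sign. A five-segment network with one two-way road excludes both the logit family and negative costs.
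\end{abstract}

\section{Introduction}

A closed tolling system records where each vehicle enters and leaves. On a line or a tree, these records identify the segments that the vehicle used. On a general network they do not, and a clearing house must impute routes before it can pay the operators. The imputation moves money between operators, so it needs a justification of its own.

One test is available to every province or concessionaire. The imputed routes say where traffic enters and leaves its part of the network. It can treat these volumes as a separate settlement problem and apply the agreed rule. If the result differs from the central settlement, the rule has given two answers for the same segments. We determine all rules that pass this test, subject to three basic axioms and a sensitivity requirement on two-route networks.

\subsection{Related literature and contribution}

\citet{wu2024} introduce toll allocation on a line highway. \citet{shan2026} pass to general networks and characterize Weighted Proportional Sharing (WPS) for a given route profile. They show that origin--destination (OD) totals need not determine the allocation. When route records are missing, they leave the route shares to an external traffic assignment or to scenarios.

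We show that settlement axioms determine the form of that assignment. Theorem~\ref{thm:general} concerns rules defined on all finite directed networks. Such a rule satisfies single-segment efficiency, anonymity, continuity, regional consistency and congestion sensitivity if and only if it pays WPS at a Wardrop equilibrium for nonnegative, continuous, strictly increasing and unbounded link costs. Theorem~\ref{thm:acyclic} concerns rules defined only on networks without directed cycles. There the costs may be negative, and exactly one further family appears, the logit stochastic user equilibria. The payments are tolls times loads, so both theorems are also characterizations of traffic assignment models.

The equilibrium of \citet{wardrop1952} and its convex program \citep{beckmann1956} start from link costs and cost-minimizing drivers. Stochastic assignment adds dispersion in route choice \citep{dial1971,daganzo1977}, and \citet{fisk1980} gives the program for the logit case. \citet{smith1988} derives dispersed equilibria from a cost-efficiency principle, again with costs given. It is well known that a Wardrop equilibrium restricts to an equilibrium of a subnetwork; see \citet{hearn1984} on subnetwork analysis. Our contribution is the converse. We know of no earlier characterization of either model in which the costs, their additivity along routes and the logarithmic dispersion term are all derived.

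The closest axiomatic result is the theorem of \citet{young1987}. It states that continuous, symmetric and consistent rules for dividing one amount among claimants are parametric, and that they optimize a separable objective. \citet{lensberg1987} obtains a separable objective in bargaining. \citet{moulin2013} and \citet{chandramouli2013} study consistency in bipartite rationing and flow problems, and \citet{peleg1996} use consistency to characterize Nash equilibrium for given payoffs. Dividing traffic among parallel roads resembles Young's problem, and Lemma~\ref{lem:levels} follows his idea of a common parameter. That argument only ranks entire roads. The main work here concerns roads in series and trips that overlap.

\subsection{Approach and organization}

Two-route problems rank loaded roads by a congestion level. Consistency allows part of a road to be replaced by another road of the same level. This makes concatenation an associative operation on levels, and a theorem of Acz\'el turns it into addition. The resulting index is a sum of segment costs plus a function of the through flow. A second replacement argument shows that this function is a nonnegative multiple of the logarithm, up to a constant. A directed cycle forces the multiple to be zero.

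Section~\ref{sec:prelim} recalls the two equilibrium models. Section~\ref{sec:model} defines settlement problems, and Section~\ref{sec:axioms} states the axioms and theorems. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:independence} examines three of the axioms separately.

\section{Traffic assignment preliminaries}\label{sec:prelim}

\subsection{Networks and route profiles}

Fix a nonempty set $\Theta$ of segment types. A type may record length, tariff, number of lanes or any other attribute. A \emph{network} $G=(V,E)$ is a finite directed multigraph without loops in which each segment $e\in E$ has a type $\theta_e$. A two-way road consists of two opposite segments. A network is \emph{acyclic} if it has no directed cycle. An acyclic network may still offer many routes between two nodes.

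A \emph{route} is a nonempty directed simple path. An \emph{OD pair} is an ordered pair of nodes joined by a route, and an \emph{OD matrix} $q$ gives each such pair a demand $q_{od}\ge0$. A \emph{profile} $f$ gives each route a flow $f_r\ge0$. Summing over the routes of each pair gives the matrix $q(f)$. The profile is \emph{feasible} for $q$ if $q(f)=q$. The \emph{load} of $e$ is $x_e(f)=\sum_{r\ni e}f_r$. More generally, $g_f(P)$ denotes the total flow on routes that contain the route $P$ as a subpath.

\subsection{Wardrop and logit equilibria}

A \emph{cost system} $c$ assigns to each type a continuous, strictly increasing function $c_\theta:(0,\infty)\to\mathbb R$ with $c_\theta(x)\to\infty$ as $x\to\infty$. Let $c_\theta(0)\in[-\infty,\infty)$ be its limit at zero. The system is \emph{nonnegative} if $c_\theta(0)\ge0$ for all $\theta$. Write $c_f(r)=\sum_{e\in r}c_{\theta_e}(x_e(f))$.

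For $\sigma\ge0$, a profile $f$ is a \emph{$(c,\sigma)$-equilibrium} if
\begin{equation}\label{eq:equilibrium}
c_f(r)+\sigma\log f_r\le c_f(r')+\sigma\log f_{r'}
\end{equation}
whenever $f_r>0$ and $r'$ has the same origin and destination as $r$. Here $\log0=-\infty$, and the logarithmic terms are omitted when $\sigma=0$. For $\sigma=0$ this is a Wardrop equilibrium. For $\sigma>0$ it is a logit stochastic user equilibrium: each positive demand is divided in proportion to $\exp(-c_f(r)/\sigma)$. The following facts are classical when the costs are finite at zero.

\begin{proposition}[Equilibrium loads]\label{prop:loads}
For every network, cost system, $\sigma\ge0$ and OD matrix $q$, a feasible $(c,\sigma)$-equilibrium exists. All such equilibria have the same loads, and these loads are continuous in $q$.
\end{proposition}

\subsection{Associative operations}

The proofs use the following theorem of \citet{aczel1949}; see also \citet{craigen1989}.

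\begin{theorem}[Acz\'el]\label{thm:aczel}
Let $J$ be a nondegenerate real interval. Let $*:J\times J\to J$ be continuous, associative and strictly increasing in each variable. Then there is a continuous, strictly increasing $h:J\to\mathbb R$ with $h(\lambda*\mu)=h(\lambda)+h(\mu)$ for all $\lambda,\mu\in J$.
\end{theorem}

\section{Network model and allocation rules}\label{sec:model}

\subsection{Settlement problems and regions}

A segment $e$ has a toll $w_e>0$ per vehicle, determined by its type. In the tariff of \citet{shan2026}, it is the mileage charge plus the fixed surcharge. For one vehicle class, their operational formula for WPS becomes
\[
\WPS_e(f)=w_ex_e(f).
\]
A \emph{settlement problem} is a pair $(G,q)$. An \emph{allocation rule} $\psi$ assigns a vector $\psi(G,q)\in\mathbb R^E$ to every problem in its domain. The \emph{general domain} contains all problems. The \emph{acyclic domain} contains all problems on acyclic networks.

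A \emph{region} $H$ is a nonempty set of segments, regarded with their endpoints as a network. The \emph{restriction} $f|_H$ of a profile is obtained by replacing each trip with its maximal subpaths in $H$. A trip that leaves $H$ and returns gives several regional trips. The matrix $q(f|_H)$ is what toll stations at the entrances, exits and borders of $H$ would record. Restriction preserves the loads of segments in $H$ and the numbers $g_f(P)$ for routes $P$ in $H$. If $K\subseteq H$, then $(f|_H)|_K=f|_K$.

\subsection{Equilibrium weighted proportional sharing}

For a cost system $c$ and $\sigma\ge0$, define
\[
\EWPS^{c,\sigma}(G,q)=\WPS(f),
\]
where $f$ is any $(c,\sigma)$-equilibrium feasible for $q$. By Proposition~\ref{prop:loads}, the choice of $f$ does not matter. When every OD pair has only one route, all these rules reduce to WPS.

\subsection{Scope of the settlement model}

There is one vehicle class, and tolls add along routes. The payments sum to the tolls of the imputed routes. If alternative routes have different tolls, the model therefore presumes that the OD fare is their flow-weighted average. The two directions of a road are separate segments, and a region may contain only one of them. The axioms compare problems on different networks, so the theorems do not apply to a rule defined on a single network.

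The derived costs represent the rule. They need not be actual travel times. For example, an assignment that minimizes total travel time is represented by marginal social costs, provided these form a nonnegative cost system.

\section{Two axiomatic characterizations}\label{sec:axioms}

\paragraph{Single-segment efficiency.}
If the network is one segment $e$ with demand $x$, then $e$ receives $w_ex$.

\paragraph{Anonymity.}
Renaming nodes and segments, while preserving types and demands, renames the payments accordingly.

\paragraph{Continuity.}
For each network $G$, the vector $\psi(G,q)$ is continuous in $q$.

\paragraph{Regional consistency.}
Every problem $(G,q)$ has a feasible profile $f$ such that
\begin{equation}\label{eq:consistency}
\psi_e(G,q)=\psi_e\bigl(H,q(f|_H)\bigr)
\qquad\text{for every region $H$ and every $e\in H$.}
\end{equation}

We call such an $f$ a \emph{supporting profile}. It need not be unique, symmetric or continuous in $q$. Taking $H=\{e\}$ and using single-segment efficiency gives
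\begin{equation}\label{eq:derived}
\psi(G,q)=\WPS(f).
\end{equation}
Thus WPS follows from two of the axioms, and the payments reveal the imputed loads.

A \emph{fork} is a network formed by two distinct routes $P,Q$ from a node $u$ to a node $v$ that have no other node in common. Every OD pair of a fork except $(u,v)$ has a single route. By \eqref{eq:derived}, the payments therefore determine the whole profile. Let $t_P$ and $t_Q$ be the parts of the through demand $q_{uv}$ assigned to the two routes.

\paragraph{Congestion sensitivity.}
In every fork, with either route in the role of $P$, the following hold when one demand varies and the others are fixed.
\begin{enumerate}
\item[(a)] If $t_P>0$ and $t_Q>0$, then any increase in the demand of a pair with both nodes on $P$ strictly increases $t_Q$.
\item[(b)] We have $t_Q\to\infty$ as $q_{uv}\to\infty$. If $P$ has at least two segments, then $t_P\to0$ as the demand between the ends of any one segment of $P$ tends to infinity.
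\end{enumerate}

Part (a) says that extra traffic on one of two competing roads raises the payments to the other. Part (b) says that no road absorbs unlimited traffic without displacing through trips. The axiom concerns forks only and specifies no functional form. It excludes rules whose route shares ignore traffic volumes.

\subsection{General networks and Wardrop settlement}

\begin{theorem}[Characterization on general networks]\label{thm:general}
A rule on the general domain satisfies single-segment efficiency, anonymity, continuity, regional consistency and congestion sensitivity if and only if it equals $\EWPS^{c,0}$ for a nonnegative cost system $c$. The payments on forks determine $c$ up to a common positive factor. The supporting profiles are exactly the feasible Wardrop equilibria.
\end{theorem}

An agreement that satisfies the axioms thus has one function to negotiate for each segment type. These functions fix the settlement on every network. In particular, they fix the reassignment of traffic after a segment is opened or closed.

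\subsection{Acyclic networks and logit settlement}

\begin{theorem}[Characterization on acyclic networks]\label{thm:acyclic}
A rule on the acyclic domain satisfies the same five axioms if and only if it equals $\EWPS^{c,\sigma}$ for a cost system $c$ and a number $\sigma\ge0$. The payments on forks determine $(c,\sigma)$ up to a common positive factor.
\end{theorem}

The number $\sigma$ is the same for all networks, OD pairs and traffic volumes. A rule cannot disperse light traffic by the logit formula and assign heavy traffic by Wardrop's principle. The reason that dispersion disappears on the general domain needs only two axioms.

\begin{proposition}[Full dispersion is inconsistent]\label{prop:impossible}
No rule on the general domain satisfies single-segment efficiency and regional consistency while giving $t_P,t_Q>0$ in every fork with positive through demand.
\end{proposition}

This applies to every route choice model that gives positive probability to each simple route.

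\section{Numerical illustration on a cyclic highway network}\label{sec:example}

Figure~\ref{fig:network} orients the four-segment example of \citet{shan2026} from $o$ to $d$ and adds a reverse segment $e_5$. We use their weighted lengths $\ell_e$ and car tolls, and give $e_5$ the type of $e_2$. There are 100 trips from $o$ to $d$ and 30 from $o$ to $a$.

\begin{figure}[H]
\centering
\begin{tikzpicture}[line width=.8pt,>=stealth,every node/.style={font=\small}]
\node (o) at (0,0) {$o$};
\node (a) at (2.7,1.2) {$a$};
\node (b) at (2.7,-1.2) {$b$};
\node (d) at (5.4,0) {$d$};
\draw[->] (o) -- node[above left] {$e_1$} (a);
\draw[->] (a) to[bend left=18] node[above right] {$e_2$} (d);
\draw[->] (o) -- node[below left] {$e_3$} (b);
\draw[->] (b) -- node[below right] {$e_4$} (d);
\draw[->] (d) to[bend left=18] node[below left] {$e_5$} (a);
\end{tikzpicture}
\caption{A network with one two-way road.}\label{fig:network}
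\end{figure}

Take the costs $\ell_e(1+x/100)$. At the Wardrop equilibrium, 45 trips to $d$ pass through $a$ and 55 pass through $b$. Both routes cost 9.3. All trips to $a$ use $e_1$. Table~\ref{tab:example} reports the settlement.

\begin{table}[H]
\centering
\caption{Wardrop settlement in the example.}\label{tab:example}
\begin{tabular}{lrrrrr}
\toprule
&$e_1$&$e_2$&$e_3$&$e_4$&$e_5$\\
\midrule
Weighted length&2&4&3&3&4\\
Toll&2&6&4&4&6\\
Load&75&45&55&55&0\\
Payment&150&270&220&220&0\\
\bottomrule
\end{tabular}
\end{table}

The region $H=\{e_1,e_3,e_4,e_5\}$ is a fork from $o$ to $a$. It records 75 trips to $a$ and 55 trips to $d$. Its two through routes cost 3.5 and 13.3 at these loads, so its own settlement reproduces the four payments.

Suppose instead that each demand is divided equally among its routes. The central settlement then puts 65 vehicles on $e_1$ and pays it 130. The region records 80 trips to $a$, puts 40 of them on $e_1$ and pays it 80. Fifty of these trips actually continue to $d$. The region cannot see this, and it sends half of them to $a$ by way of their own destination. The same mechanism proves Proposition~\ref{prop:impossible}.

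\section{Conclusions and further extensions}\label{sec:conclusion}

\citet{shan2026} separate the sharing of tolls from the assignment of traffic. Under the five axioms above, both are determined together. On general directed networks, the sharing rule is WPS and the assignment is a Wardrop equilibrium. On acyclic networks, logit equilibria are the only alternative.

\paragraph{Other sharing methods.}
A Wardrop equilibrium determines loads but generally not route flows. WPS needs only the loads. Methods such as Segments Equal Sharing depend on the route flows and would require a further selection.

\paragraph{Scope and open questions.}
We have not classified the consistent rules that fail congestion sensitivity. Appendix~\ref{app:independence} shows that such rules exist. Interacting vehicle classes and regions that must contain both directions of each road also remain open. Logit assignment can be defined on walks with repeated nodes \citep{bell1995}. Proposition~\ref{prop:impossible} does not cover that model, and it is natural to ask whether Theorem~\ref{thm:acyclic} extends to it.

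\clearpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:loads}}

For each integer $n\ge1$, let $f^n$ minimize the Beckmann--Fisk objective
\[
\sum_e\int_0^{x_e(f)}c_{\theta_e}(x+1/n)\,dx+\sigma\sum_r(f_r\log f_r-f_r)
\]
over the compact set of feasible profiles. Shifting flow away from a used route cannot lower the objective. This gives \eqref{eq:equilibrium} for the shifted costs. Let $f$ be the limit of a subsequence. If $f_r>0$, then $f_r^n>0$ eventually, and both sides of \eqref{eq:equilibrium} converge in $[-\infty,\infty)$. Hence $f$ is an equilibrium.

Let $f,f'$ be feasible equilibria with loads $x,x'$. Consider only the routes of pairs with positive demand and the segments on them. By \eqref{eq:equilibrium}, the numbers $C_r=c_f(r)+\sigma\log f_r$ are finite, and $\sum_rC_r(f_r-f'_r)\le0$. Adding the corresponding inequality for $f'$ gives
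\[
\sum_e\bigl(c_{\theta_e}(x_e)-c_{\theta_e}(x'_e)\bigr)(x_e-x'_e)
+\sigma\sum_r(\log f_r-\log f'_r)(f_r-f'_r)\le0 .
\]
Every term is nonnegative, so $x=x'$. Finally, if $q^n\to q$, the limiting argument above shows that every limit point of equilibria for $q^n$ is an equilibrium for $q$. Boundedness and uniqueness of the loads give continuity. \hfill$\square$

\subsection{The equilibrium rules satisfy the axioms}\label{app:existence}

Single-segment efficiency and anonymity are immediate, and continuity was just proved. For regional consistency, it suffices to show that an equilibrium $f$ restricts to an equilibrium of each region $H$. Let $P$ have positive flow in $f|_H$, and let $P'$ be another route in $H$ with the same ends. Some used route has the form $XPY$, with $P$ maximal in $H$.

Suppose $\sigma=0$ and $c_f(P')<c_f(P)$. Then $XP'Y$ is a cheaper walk. It is a route if $G$ is acyclic, and it contains a route of no greater cost if $c$ is nonnegative. Either case contradicts \eqref{eq:equilibrium}.

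Suppose $\sigma>0$ and $G$ is acyclic. The map $XPY\mapsto XP'Y$ is a bijection from the routes having $P$ as a maximal subpath in $H$ to those having $P'$ as one. It multiplies each flow by $\exp((c_f(P)-c_f(P'))/\sigma)$. Summation gives \eqref{eq:equilibrium} on $H$. In all these cases, every feasible equilibrium is therefore a supporting profile.

On a fork, put $C_P=c_f(P)+\sigma\log t_P$, and define $C_Q$ likewise. In part (a) of congestion sensitivity, initially $C_P=C_Q$. If $t_Q$ did not rise, then $t_P$ would not fall, $C_P$ would rise strictly and $C_Q$ would not rise. This contradicts \eqref{eq:equilibrium}. If either limit in part (b) failed, then along some sequence $P$ would be used, $C_P$ would tend to infinity and $C_Q$ would be bounded above. This is again a contradiction. \hfill$\square$

\subsection{Corridors and congestion levels}

From now on, $\psi$ satisfies the five axioms on one of the two domains. All networks constructed before Section~\ref{app:general} are acyclic.

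A \emph{corridor} $S$ is a network consisting of one route, called its \emph{line}, together with a profile on that network. The flow $t(S)$ on the whole line is its \emph{through flow}. The flows on proper subpaths are its \emph{local flows}. Write $S[t]$ for the corridor with the same local flows and through flow $t$. A corridor is \emph{active} if $t(S)>0$. It is \emph{long} if it is active and has at least two segments. For a profile $f$ and a route $P$, the restriction $f|_P$ is a corridor with through flow $g_f(P)$.

Two corridors $S,T$ placed in parallel give a profile on a fork. The pair is \emph{balanced} if $\psi$ selects this profile at its OD matrix. By anonymity, this does not depend on names, and $(S,S)$ is balanced. Regional consistency gives the following fact.
\begin{equation}\label{eq:balanced}
\text{If $f$ is supporting and $P,Q$ form a fork, then $(f|_P,f|_Q)$ is balanced.}
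\end{equation}
For active corridors, write $S\sim T$ if the pair is balanced. Write $S\succ T$ if, at the OD matrix of the pair, $\psi$ assigns the line of $S$ a through flow below $t(S)$. Exactly one of $S\succ T$, $S\sim T$ and $T\succ S$ holds.

\begin{lemma}[Levels]\label{lem:levels}
These relations form a complete preorder on the active corridors. Let $\Lambda$ be the ordered set of its classes, with the order topology. Call the class $L(S)$ the level of $S$. Then:
\begin{enumerate}
\item[(i)] $L(S[t])$ is strictly increasing in $t>0$ and takes every level above $L(S)$.
\item[(ii)] $L(S)$ is strictly increasing in each local flow. If $S$ is long, its level exceeds any given level once the local flow on any chosen segment is large enough.
\item[(iii)] $L$ is continuous on the active corridors with a given line.
\item[(iv)] If $(S,T)$ is balanced, $T$ is active and $t(S)=0$, then $L(S[t])>L(T)$ for all $t>0$.
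\end{enumerate}
\end{lemma}

\begin{proof}
Call a function $y:[0,\infty)\to[0,\infty)$ \emph{regular} if it is continuous, nondecreasing and unbounded, $y(0)=0$, and $y(D)<y(D')$ whenever $D<D'$ and $y(D')>0$.

Fix the local flows in a fork and vary the through demand $D$. By sensitivity and continuity, both through flows are positive exactly on a ray $(D_0,\infty)$, where they are strictly increasing and unbounded. On $(0,D_0]$ exactly one is positive. By continuity it is always the same one, and it equals $D$. Hence both through flows are regular functions of $D$.

Now place the lines of $S_1,\dots,S_k$ in parallel, with their local flows. Let $y_i(D)$ be the through flow on line $i$ at through demand $D$. It is determined by the loads and is therefore continuous. By \eqref{eq:balanced}, the fork of lines $i,j$ divides the total $y_i+y_j$ as $(y_i,y_j)$. If $D<D'$, some $y_i$ increases strictly. Then $y_i+y_j$ increases strictly for every $j\ne i$. Hence $y_j$ does not decrease, and it increases strictly if $y_j(D')>0$. Some $y_i$ is unbounded, so each $y_i+y_j$ and then each $y_j$ is unbounded. Thus all the $y_i$ are regular.

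For an active $S_i$, let $D_i$ be the unique solution of $y_i(D_i)=t(S_i)$. If $D_i=D_j$, then $S_i\sim S_j$. If $D_i>D_j$, there is $D\in(D_j,D_i)$ with $y_i(D)+y_j(D)=t(S_i)+t(S_j)$. Since $y_i(D)<t(S_i)$, we get $S_i\succ S_j$. The relations therefore agree with the order of the numbers $D_i$. Taking $k=3$ proves transitivity.

Two copies of one line have equal functions $y_i$, which gives the monotonicity in (i). If $S_2\succ S_1$, then $S_2\sim S_1[y_1(D_2)]$, which gives the rest of (i). In (iv), take $S_1=S[t]$ and $S_2=T$. Then $D_2=t(T)$ and $y_1(D_2)=0$, so $D_1>D_2$. Part (a) of sensitivity, applied to $(S,S)$, gives the first claim in (ii), and part (b) gives the second. Finally, continuity of $\psi$ makes $\{S:S\succ T\}$ and $\{S:T\succ S\}$ open on each line. This is (iii).
\end{proof}

Let $\Lambda_0$ be the set of levels of long corridors. By (ii), (iii) and the intermediate value theorem, raising one single-segment flow of a long corridor $U$ maps $[0,\infty)$ order-isomorphically onto the ray $\{\lambda\in\Lambda:\lambda\ge L(U)\}$. In particular, we may lower the through flow of $U$ and then restore its level. Hence
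\begin{equation}\label{eq:small}
\text{for long $U$ and $0<s\le t(U)$, there is a long $U'\sim U$ with $t(U')=s$.}
\end{equation}
By (i), the set $\Lambda_0$ has no least element.

Routes that overlap do not form a fork. The next lemma compares them through an added road.

\begin{lemma}[Common level]\label{lem:common}
Let $N$ be acyclic. Suppose that no segment enters $u$, no segment leaves $v$, and $q_{uv}>0$. There are a profile $f$ feasible for $(N,q)$ and an active corridor $R$ with two properties. The restriction of $f$ to every fork in $N$ is balanced, and $(f|_r,R)$ is balanced for every route $r$ from $u$ to $v$.
\end{lemma}

\begin{proof}
For each route $r$ from $u$ to $v$, add a copy $r^*$ from $u$ to $v$ with new segments and new interior nodes. Give new OD pairs zero demand, and replace $q_{uv}$ by a variable $D\ge0$. Only trips from $u$ to $v$ can use the copies. Let $F(D)$ be the part of $D$ that a supporting profile $f^D$ leaves in $N$. The loads determine $F$, so it is continuous. Also $F(0)=0$.

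Suppose $F$ is bounded. Along a sequence $D\to\infty$, the through flow on some fixed $r^*$ tends to infinity, while all flows of $f^D|_r$ stay bounded. Let $\bar S$ be a corridor on the line of $r$ whose flows exceed these bounds. By Lemma~\ref{lem:levels}(i), eventually $L(f^D|_{r^*})>L(\bar S)$. But $(f^D|_r,f^D|_{r^*})$ is balanced. Parts (i), (ii) and, if $f^D|_r$ is not active, (iv) of that lemma then give $L(f^D|_{r^*})<L(\bar S)$. This contradiction shows that $F(D)=q_{uv}$ for some $D$.

For this $D$, the profile $f=f^D|_N$ is feasible for $q$, and its forks are balanced by \eqref{eq:balanced}. Choose a route $r$ from $u$ to $v$ with $f_r>0$, and put $R=f^D|_{r^*}$. This corridor has no local flow. If it were not active, part (iv) would give $L(R[f_r])>L(f|_r)$, contrary to (ii). Every route from $u$ to $v$ in $N$ forms a fork with $r^*$, so \eqref{eq:balanced} completes the proof.
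\end{proof}

\subsection{Substitution in series}

For active corridors $U,V$, form $U\circ V$ by placing $V$ after $U$ and joining $\min\{t(U),t(V)\}$ through trips of $U$ to through trips of $V$. All other trips are unchanged. The restrictions of $U\circ V$ to its two parts are $U$ and $V$.

A \emph{loaded segment} $z=(\theta,x)$ is a one-segment corridor of type $\theta$ and load $x>0$. A corridor $S$ \emph{extends $U$ by $z$ on the right} if its restriction to the last segment is $z$, its restriction to the other segments is $U$, and $t(S)=t(U)>0$. Thus every trip that covers $U$ continues to the end. Local trips may also cross the junction. One example is $U\circ z$ with $t(U)\le x$. Extension on the left is defined symmetrically.

\begin{lemma}[Substitution]\label{lem:substitution}
\leavevmode
\begin{enumerate}
\item[(i)] Let $U\sim U'$, and let $S$ extend $U$ by $z$ on the right. If the local flow of $S$ on its last segment alone is at least $t(U')$, then $S\sim U'\circ z$.
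\item[(ii)] For each loaded segment $z$ there is a map $A_z:\Lambda_0\to\Lambda_0$ such that $L(S)=A_zL(U)$ whenever $S$ extends a long corridor $U$ by $z$ on the right. This map is continuous, strictly increasing and unbounded above.
\item[(iii)] The same statements hold on the left, with maps $B_z$. Moreover, $A_zB_{z'}=B_{z'}A_z$ for all $z,z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Place the lines of $U$ and $U'$ in parallel from $u$ to $m$, followed by the segment of $z$ from $m$ to $v$. Put the profile $S$ on the first route from $u$ to $v$, and add the local flows of $U'$. Then replace $t(U')$ trips on the last segment alone by trips along the second route from $u$ to $v$. The resulting profile restricts to $S$ and $U'\circ z$ on the two routes. Let $q$ be its OD matrix.

We have $q_{um}=0$, so $(u,v)$ is the only pair with positive demand and a choice of routes. Every feasible profile gives the fork from $u$ to $m$ the OD matrix of the balanced pair $(U,U')$. Hence the profile just constructed is the only feasible one that balances this fork. It is therefore the profile in Lemma~\ref{lem:common}, and $S\sim R\sim U'\circ z$.

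(ii) For $z=(\theta,x)$ and $\lambda\in\Lambda_0$, use \eqref{eq:small} to choose a long $U'$ of level $\lambda$ with $t(U')\le x/2$. Put $A_z\lambda=L(U'\circ z)$. By (i), this does not depend on $U'$. It is continuous in $x$ by Lemma~\ref{lem:levels}(iii).

Let $S$ extend a long $U$ by $z$. If $S$ has positive local flow on its last segment, apply (i) with $t(U')$ small enough. Otherwise add a flow $\varepsilon$ there and let $\varepsilon\downarrow0$. In both cases $L(S)=A_zL(U)$.

Raising a single-segment flow of $U'$ traces the ray above $\lambda$. The same change in $U'\circ z$ traces the ray above $A_z\lambda$. Thus $A_z$ is an order isomorphism between these rays. Since $\Lambda_0$ has no least element, the stated properties follow.

(iii) The proofs on the left use the mirror-image networks. For a long $U$ with small through flow, $(z'\circ U)\circ z$ extends $z'\circ U$ on the right and extends $U\circ z$ on the left. Its level is therefore both $A_zB_{z'}L(U)$ and $B_{z'}A_zL(U)$.
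\end{proof}

Let $U,V$ be long with $t(U)=t(V)$. Let $u_1,\dots,u_k$ and $v_1,\dots,v_l$ be their restrictions to single segments, in order. The corridor $U\circ V$ is reached from $U$ by successive right extensions and from $V$ by successive left extensions. Hence
\begin{equation}\label{eq:twoways}
L(U\circ V)=A_{v_l}\cdots A_{v_1}L(U)=B_{u_1}\cdots B_{u_k}L(V).
\end{equation}

\subsection{Construction of the costs}

\begin{lemma}[Additive index]\label{lem:index}
There are a cost system $c$ and a continuous $\varphi:(0,\infty)\to\mathbb R$ such that the index
\begin{equation}\label{eq:index}
I(S)=\sum_{e\in S}c_{\theta_e}(x_e(S))+\varphi(t(S))
\end{equation}
of an active corridor depends only on its level. As a function of the level, it is strictly increasing on $\Lambda_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a scale for high levels.}
Fix a type $\theta_0$. Call a long corridor \emph{standard} if its through flow is 1 and all its segments have type $\theta_0$. Let $J$ be the set of levels of standard corridors. Those with a given number of segments fill a closed upper ray of $\Lambda$ that is order-isomorphic to $[0,\infty)$. The set $J$ is a countable union of these nested rays, so it is order-isomorphic to a real interval.

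For standard $U,V$, define $L(U)*L(V)=L(U\circ V)$. By \eqref{eq:twoways}, this is a well-defined operation on $J$ that is continuous and strictly increasing in each variable. Monotonicity and separate continuity imply joint continuity. The operation is associative because $\circ$ is associative on standard corridors. Theorem~\ref{thm:aczel} gives a continuous, strictly increasing $h:J\to\mathbb R$ with
\[
h(\lambda*\mu)=h(\lambda)+h(\mu).
\]
In particular, $*$ is commutative. Since $\lambda*\mu$ is unbounded in $\mu$, we have $\sup h=h(\lambda)+\sup h$ for every $\lambda$. Thus $\sup h=\infty$.

\emph{Step 2: each loaded segment acts by a translation.}
Fix a loaded segment $z$ of any type. For $\lambda\in J$ with $A_z\lambda\in J$, put $\delta(\lambda)=h(A_z\lambda)-h(\lambda)$. All sufficiently high levels qualify. By \eqref{eq:twoways}, left multiplication by $\mu\in J$ is a composition of maps $B$. Lemma~\ref{lem:substitution}(iii) gives $A_z(\mu*\lambda)=\mu*A_z\lambda$, so $\delta(\mu*\lambda)=\delta(\lambda)$. For any two qualifying levels,
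\[
\delta(\lambda)=\delta(\lambda'*\lambda)=\delta(\lambda*\lambda')=\delta(\lambda').
\]
Call this constant $c(z)$. In the same way, $h(B_z\lambda)-h(\lambda)$ is a constant $\bar c(z)$ whenever $\lambda$ and $B_z\lambda$ lie in $J$.

\emph{Step 3: extension to all levels.}
Let $S$ be active. Call $z$ \emph{heavy} for $S$ if it has type $\theta_0$, its load is at least $\max\{1,t(S)\}$, and $L(S\circ z)$ and $L(z\circ S)$ lie in $J$. By Lemma~\ref{lem:levels}(ii), every sufficiently large load gives a heavy segment. For heavy $z$, the maps $A_z$ and $B_z$ send $J$ into $J$, because attaching $z$ to a standard corridor gives a standard corridor.

If $z,z'$ are heavy, the level of $(z'\circ S)\circ z$ equals both $A_zL(z'\circ S)$ and $B_{z'}L(S\circ z)$. Step 2 gives
\begin{equation}\label{eq:defI}
h(L(S\circ z))-c(z)=h(L(z'\circ S))-\bar c(z').
\end{equation}
The common value depends on neither $z$ nor $z'$. Define it to be $I(S)$. By Lemma~\ref{lem:substitution}(i) with a sufficiently large load, $I(S)$ depends only on $L(S)$, so we also write $I(\lambda)$. One segment $z$ is heavy throughout a neighbourhood of $S$, so $I$ is continuous on the active corridors of each line.

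For $\lambda\in\Lambda_0$, equation \eqref{eq:defI} reads $I(\lambda)=h(A_z\lambda)-c(z)=h(B_{z'}\lambda)-\bar c(z')$. Hence $I$ is strictly increasing on $\Lambda_0$ and agrees with $h$ on $J$. Now let $z$ be arbitrary, and take $z'$ of type $\theta_0$ with sufficiently large load. Then
\[
I(A_z\lambda)=h(B_{z'}A_z\lambda)-\bar c(z')=h(A_zB_{z'}\lambda)-\bar c(z')=I(\lambda)+c(z).
\]
Symmetrically, $I(B_z\lambda)=I(\lambda)+\bar c(z)$.

\emph{Step 4: the formula.}
Put $c_\theta(x)=c((\theta,x))$. For a long $U$ and $x\ge t(U)$, we have $c_\theta(x)=I(U\circ(\theta,x))-I(U)$. Since $t(U)$ may be arbitrarily small, Lemma~\ref{lem:levels}(ii) and the properties of $I$ show that $c_\theta$ is continuous, strictly increasing and unbounded above on $(0,\infty)$.

Apply $I$ to \eqref{eq:twoways}. For all long $U,V$ with equal through flows, we obtain
\[
I(V)-\sum_jc(v_j)=I(U)-\sum_i\bar c(u_i).
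\]
The left side thus depends on $V$ only through $t(V)$. Call it $\varphi(t(V))$. This function is continuous because $I$ and $c$ are. We have proved \eqref{eq:index} for long corridors. For a loaded segment $S=(\theta,x)$ and a heavy $z$, the corridor $S\circ z$ is long with through flow $x$. Hence $I(S)=I(S\circ z)-c(z)=c_\theta(x)+\varphi(x)$.
\end{proof}

\subsection{The dispersion term}

\begin{lemma}[Logarithmic form]\label{lem:log}
There is $\sigma\ge0$ such that $\varphi(t)=\varphi(1)+\sigma\log t$ for all $t>0$.
\end{lemma}

\begin{proof}
The function $\Phi(s)=2c_{\theta_0}(1+s)+\varphi(s)$ is the index of a two-segment corridor with local flows 1 and through flow $s$. It is therefore strictly increasing. So $\Phi$ and $\varphi$ have limits at zero in $[-\infty,\infty)$, which we denote by $\Phi(0)$ and $\varphi(0)$.

Fix $t>0$, an integer $n\ge2$ and a long $U$ with $t(U)=t$. For $0<s<t/n$, use \eqref{eq:small} to choose a long $U_s\sim U$ with through flow $s$. Place the two lines in parallel from $u$ to $m$. Follow them by $n$ parallel segments of type $\theta_0$ from $m$ to $v$. The demands are the local flows of $U$ and $U_s$, together with $q_{uv}=t+s$.

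Take the profile given by Lemma~\ref{lem:common}. Its forks are balanced. Hence the two lines carry through flows $t$ and $s$, and each final segment has load $(t+s)/n$. Let $a_j$ and $b_j$ be the flows that reach final segment $j$ from $U$ and $U_s$, respectively. Then
\[
a_j+b_j=\frac{t+s}n,\qquad\sum_jb_j=s,\qquad\Bigl|a_j-\frac tn\Bigr|\le s .
\]
In particular, $a_j>0$. Put $K=I(U)+c_{\theta_0}((t+s)/n)$. The corridor along $U$ and segment $j$ has index $K+\varphi(a_j)-\varphi(t)$. If $b_j>0$, the corridor along $U_s$ and segment $j$ has index $K+\varphi(b_j)-\varphi(s)$, because $I(U_s)=I(U)$. Both corridors are balanced with $R$. Therefore
\begin{equation}\label{eq:ab}
\varphi(b_j)-\varphi(s)\ge\varphi(a_j)-\varphi(t),\qquad\text{with equality if }b_j>0 .
\end{equation}
For $b_j=0$, the inequality follows by adding a through flow $\varepsilon$ to the second corridor, applying Lemma~\ref{lem:levels}(iv) and letting $\varepsilon\downarrow0$.

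Let $s\downarrow0$. Uniformly in $j$, the right side of \eqref{eq:ab} tends to $\varphi(t/n)-\varphi(t)$, and the left side is $\Phi(b_j)-\Phi(s)+o(1)$. Some $j$ has $b_j\le s/n$, and some $j$ has $b_j\ge s/n>0$. Use the inequality for the first and the equality for the second. Since $\Phi$ is increasing,
\[
\lim_{s\downarrow0}\bigl(\Phi(s/n)-\Phi(s)\bigr)=\varphi(t/n)-\varphi(t).
\]
The left side does not depend on $t$. It follows that $\varphi(\rho t)-\varphi(t)$ is independent of $t$ for every positive rational $\rho$, and by continuity for every $\rho>0$. Thus $\varphi-\varphi(1)$ is a continuous function that turns products into sums. It equals $\sigma\log$ for a real $\sigma$, and $\varphi(0)<\infty$ forces $\sigma\ge0$.
\end{proof}

Subtract the constant $\varphi(1)$ from $I$. By \eqref{eq:index} and Lemma~\ref{lem:log}, $I(S[t])$ is strictly increasing in $t$ for every corridor $S$. Lemma~\ref{lem:levels}(i) then shows that $I$ is strictly increasing on all of $\Lambda$.

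Let $f$ be a supporting profile of any problem in the domain, and let $P,Q$ form a fork in its network. Then
\begin{equation}\label{eq:fork}
g_f(P)>0\quad\Longrightarrow\quad
c_f(P)+\sigma\log g_f(P)\le c_f(Q)+\sigma\log g_f(Q).
\end{equation}
Indeed, if $g_f(Q)>0$, equality holds by \eqref{eq:balanced}. If $g_f(Q)=0$, apply Lemma~\ref{lem:levels}(iv) and let the added through flow tend to zero.

\subsection{Proof of Theorem~\ref{thm:acyclic}}\label{app:acyclic}

Section~\ref{app:existence} shows that the equilibrium rules satisfy the axioms. Conversely, let $(c,\sigma)$ be as constructed above, and let $(G,q)$ be an acyclic problem.

\paragraph{The case $\sigma=0$.}
Let $f$ be supporting, let $f_r>0$, and let $r'$ have the same ends as $r$. Since $G$ is acyclic, the two routes visit their common nodes in the same order. Between consecutive common nodes, they either coincide or form a fork. Every subpath $P$ of $r$ has $g_f(P)>0$. Summing \eqref{eq:fork} gives $c_f(r)\le c_f(r')$. Thus $f$ is an equilibrium, and \eqref{eq:derived} gives $\psi(G,q)=\EWPS^{c,0}(G,q)$.

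\paragraph{The case $\sigma>0$.}
For each OD pair $(o,d)$ of $G$, add a bypass from $o$ to $d$ consisting of two segments of type $\theta_0$ and a new middle node. The enlarged network is acyclic. Keep the demands $q$, put demand $M$ between the ends of the first segment of each bypass, and give all other new pairs zero demand. Each demand $M$ has only one route. Let $f$ be a supporting profile, and write $g=g_f$, $k=f|_G$ and $q^M=q(k)$.

Every route of $G$ forms a fork with the bypass of its pair. By \eqref{eq:fork}, if $g$ is positive on one side of this fork, it is positive on both and equality holds. So for each pair there are two possibilities. Either $g$ vanishes on all its routes in $G$, or these routes have finite costs and $g(r)$ is a positive multiple of $\exp(-c_f(r)/\sigma)$, with one factor for the pair.

In the first case, $k$ vanishes on the routes of the pair. In the second, take two of its routes $r,r'$ and put $\rho=\exp((c_f(r)-c_f(r'))/\sigma)$. Inclusion and exclusion gives
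\[
k_r=g(r)-\sum_eg(er)-\sum_{e'}g(re')+\sum_{e,e'}g(ere'),
\]
where $e$ ranges over the segments of $G$ entering $o$ and $e'$ over those leaving $d$. All these concatenations are routes because $G$ is acyclic. Apply the two possibilities to their OD pairs. Replacing $r$ by $r'$ then multiplies every term by $\rho$, so $k_{r'}=\rho k_r$. Hence $k$ is a $(c,\sigma)$-equilibrium. Regional consistency for the region $G$ gives
\begin{equation}\label{eq:approx}
\psi(G,q^M)=\WPS(k)=\EWPS^{c,\sigma}(G,q^M).
\end{equation}

Let $\gamma$ be the value of $g$ on a given bypass, and let $r$ be a route of $G$ with the same ends. If $\gamma>0$, then
\[
c_{\theta_0}(M+\gamma)+c_{\theta_0}(\gamma)+\sigma\log\gamma=c_f(r)+\sigma\log g(r).
\]
The right side is bounded above independently of $M$, since no load in $G$ exceeds the total demand in $q$. Hence $\gamma\to0$ as $M\to\infty$. Restriction to $G$ leaves unchanged every trip of $q$ that uses no bypass, so $q^M\to q$. Continuity and \eqref{eq:approx} give $\psi(G,q)=\EWPS^{c,\sigma}(G,q)$.

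\paragraph{Uniqueness of the parameters.}
Suppose $(\hat c,\hat\sigma)$ gives the same payments on forks. Let $\hat I$ be its index, the sum of the segment costs and $\hat\sigma\log t(S)$. Two active corridors are balanced exactly when their values of $\hat I$ agree. Also $\hat I$ increases strictly with the through flow. By Lemma~\ref{lem:levels}(i), $\hat I=F\circ I$ for a strictly increasing $F$.

On standard corridors, both indices are additive under $\circ$, and $I$ takes all sufficiently large values. Thus $F$ is increasing and additive on a half-line. Comparing integer multiples shows that $F(y)=ay$ for all large $y$, with some $a>0$. Apply this to a corridor with two loaded segments $z,z'$ and through flow $t$, where $z'$ has a sufficiently large load:
\[
\hat c(z)+\hat c(z')+\hat\sigma\log t=a\bigl(c(z)+c(z')+\sigma\log t\bigr).
\]
Varying $t$ at fixed loads gives $\hat\sigma=a\sigma$. Taking $z=z'$ gives $\hat c(z')=ac(z')$ for large loads. The equation then gives $\hat c(z)=ac(z)$ for every $z$. Conversely, a common positive factor does not affect \eqref{eq:equilibrium}. \hfill$\square$

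\subsection{Proof of Theorem~\ref{thm:general} and Proposition~\ref{prop:impossible}}\label{app:general}

Section~\ref{app:existence} shows that $\EWPS^{c,0}$ satisfies the axioms for nonnegative $c$, and that every feasible equilibrium supports it. Conversely, let $\psi$ satisfy the axioms on the general domain, and construct $(c,\sigma)$ as above.

Give every segment in Figure~\ref{fig:network} the same type $\theta$. Let $q_{od}=2x>0$ be the only positive demand. The two routes from $o$ to $d$ form a symmetric fork, so a supporting profile $f$ puts flow $x$ on each. The routes $P=e_1$ and $Q=e_3e_4e_5$ form another fork, with $g_f(P)=x$ and $g_f(Q)=0$. By \eqref{eq:fork},
\[
c_\theta(x)+\sigma\log x\le2c_\theta(x)+c_\theta(0)+\sigma\log0 .
\]
The left side is finite, so $\sigma=0$. Then $c_\theta(x)+c_\theta(0)\ge0$ for all $x>0$, and hence $c_\theta(0)\ge0$. Since $\theta$ was arbitrary, $c$ is nonnegative.

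Now let $f$ support any problem. Let $r$ be a used route with nodes $v_0,\dots,v_n$, and let $\pi_i$ be its cost from $v_0$ to $v_i$. Take another route $r'$ from $v_0$ to $v_n$ and cut it at every node of $r$. Each piece $Q$ runs from some $v_i$ to some $v_j$ and has no interior node on $r$. If $j<i$, then $c_f(Q)\ge0\ge\pi_j-\pi_i$. If $j>i$, then $Q$ either equals the subpath of $r$ from $v_i$ to $v_j$ or forms a fork with it. In both cases $c_f(Q)\ge\pi_j-\pi_i$, using \eqref{eq:fork} for a fork. Summation gives $c_f(r')\ge\pi_n=c_f(r)$. Thus every supporting profile is a Wardrop equilibrium, and $\psi=\EWPS^{c,0}$. The uniqueness argument in Section~\ref{app:acyclic} used only forks and applies here. This proves the theorem.

For the proposition, use the same network and demand. Fact \eqref{eq:balanced}, read for the named forks of this network, needs only single-segment efficiency and regional consistency. If both routes of every fork receive positive flow, a supporting profile uses $e_1e_2$. The fork formed by $e_1$ and $e_3e_4e_5$ then has positive through demand, but its second route has no through flow. This is a contradiction. \hfill$\square$

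\section{Logical independence of three axioms}\label{app:independence}

Each rule below violates the named axiom and satisfies the other four, on either domain. Single-segment efficiency is what identifies payments with loads, and we retain it throughout. We do not know whether continuity follows from the other axioms.

\paragraph{Anonymity.}
Use the Wardrop settlement with cost $2x$ on a segment with one designated name and cost $x$ on all others. Section~\ref{app:existence} verifies the remaining axioms. Two parallel segments of the same type receive different payments if one has the designated name.

\paragraph{Regional consistency.}
Use the Wardrop settlement with costs $x$ on forks and costs $x^2$ on all other networks. Consider a fork whose routes have one and two segments, with through demand only. The rule divides the demand in the ratio $2:1$. After a disjoint unused segment is added, it uses the ratio $\sqrt2:1$. The fork is a region of the larger network, so consistency fails.

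\paragraph{Congestion sensitivity.}
Divide each demand equally among its routes with the fewest segments, and pay WPS. A maximal regional subpath of such a route has the fewest segments among the regional routes with its ends. Exchanging it for another regional route of the same length preserves the route's flow. The bijection in Section~\ref{app:existence} therefore proves regional consistency. The longer route of a fork never receives through traffic, so congestion sensitivity fails.

\begin{thebibliography}{99}
\bibitem[Acz\'el(1949)]{aczel1949} Acz\'el, J. (1949). Sur les op\'erations d\'efinies pour nombres r\'eels. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 76, 59--64.
\bibitem[Beckmann et~al.(1956)]{beckmann1956} Beckmann, M., McGuire, C.~B. and Winsten, C.~B. (1956). \emph{Studies in the Economics of Transportation}. Yale University Press.
\bibitem[Bell(1995)]{bell1995} Bell, M.~G.~H. (1995). Alternatives to Dial's logit assignment algorithm. \emph{Transportation Research Part B} 29, 287--295.
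\bibitem[Chandramouli and Sethuraman(2013)]{chandramouli2013} Chandramouli, S.~S. and Sethuraman, J. (2013). Strategyproof and consistent rules for bipartite flow problems. arXiv:1304.3946.
\bibitem[Craigen and P\'ales(1989)]{craigen1989} Craigen, R. and P\'ales, Z. (1989). The associativity equation revisited. \emph{Aequationes Mathematicae} 37, 306--312.
\bibitem[Daganzo and Sheffi(1977)]{daganzo1977} Daganzo, C.~F. and Sheffi, Y. (1977). On stochastic models of traffic assignment. \emph{Transportation Science} 11, 253--274.
\bibitem[Dial(1971)]{dial1971} Dial, R.~B. (1971). A probabilistic multipath traffic assignment model which obviates path enumeration. \emph{Transportation Research} 5, 83--111.
\bibitem[Fisk(1980)]{fisk1980} Fisk, C. (1980). Some developments in equilibrium traffic assignment. \emph{Transportation Research Part B} 14, 243--255.
\bibitem[Hearn(1984)]{hearn1984} Hearn, D.~W. (1984). Practical and theoretical aspects of aggregation problems in transportation planning models. In M.~Florian (ed.), \emph{Transportation Planning Models}. North-Holland.
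\bibitem[Lensberg(1987)]{lensberg1987} Lensberg, T. (1987). Stability and collective rationality. \emph{Econometrica} 55, 935--961.
\bibitem[Moulin and Sethuraman(2013)]{moulin2013} Moulin, H. and Sethuraman, J. (2013). The bipartite rationing problem. \emph{Operations Research} 61, 1087--1100.
\bibitem[Peleg and Tijs(1996)]{peleg1996} Peleg, B. and Tijs, S. (1996). The consistency principle for games in strategic form. \emph{International Journal of Game Theory} 25, 13--34.
\bibitem[Shan and Chu(2026)]{shan2026} Shan, E. and Chu, Y. (2026). Weighted proportional toll sharing on general highway networks. arXiv:2611.22892.
\bibitem[Smith(1988)]{smith1988} Smith, T.~E. (1988). A cost-efficiency theory of dispersed network equilibria. \emph{Environment and Planning A} 20, 231--266.
\bibitem[Wardrop(1952)]{wardrop1952} Wardrop, J.~G. (1952). Some theoretical aspects of road traffic research. \emph{Proceedings of the Institution of Civil Engineers, Part II} 1, 325--378.
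\bibitem[Wu et~al.(2024)]{wu2024} Wu, H., van den Brink, R. and Est\'evez-Fern\'andez, A. (2024). Highway toll allocation. \emph{Transportation Research Part B} 180, 102889.
\bibitem[Young(1987)]{young1987} Young, H.~P. (1987). On dividing an amount according to individual claims or liabilities. \emph{Mathematics of Operations Research} 12, 398--414.
\end{thebibliography}

\end{document}
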